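\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{enumitem}
\usepackage{algorithm}
\usepackage{algorithmic}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\theoremstyle{remark}
\newtheorem{remark}{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\HH}{\mathbb{H}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\dconic}{d_{\mathrm{conic}}}
\newcommand{\dcrit}{d_{\mathrm{crit}}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\DeclareMathOperator{\Hess}{Hess}
\DeclareMathOperator{\grad}{grad}
\DeclareMathOperator{\Sym}{Sym}
\DeclareMathOperator{\Comm}{Comm}
\DeclareMathOperator{\diam}{diam}

\title{\textbf{A Square-Root Critical Dimension for Approximately Benign Nonlinear Reparameterizations}}
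\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A model with $P$ parameters can be trained by optimizing $d\ll P$ latent variables through a frozen map. For random linear maps, the required dimension is the effective codimension of the low-loss region, at least when that region is convex. A curved map can reach far more of parameter space, but it may also create local minima that the original loss does not have. We determine, to within one unit, the latent dimension at which this can be avoided for all losses at once. Call a map \emph{$r$-benign} if, for every $C^2$ loss $\cL$, every second-order critical point of the latent objective satisfies $\|\nabla\cL\|\le r\|\nabla^2\cL\|$. If $d(d+1)/2>P$, then for every $r>0$ there is an $r$-benign analytic map through which gradient flow, from almost every initialization, converges to such a point for every analytic coercive loss. If $d(d+3)/2<P$, then no $C^2$ map is $r$-benign for any $r$, and square losses already witness the failure. The critical dimension is therefore $\sqrt{2P}+O(1)$. The construction uses harmonic forms on arithmetic hyperbolic manifolds and gives no running time. For $d\ge(1+\kappa)\sqrt{2P}+2$ with $\kappa>0$ fixed, we also give an explicit random sinusoidal generator, through which perturbed gradient descent finds an approximately stationary point of any lower-bounded loss with bounded Hessian in polynomially many exact-arithmetic steps. For smooth convex losses with compact sublevel sets, the required dimension falls from the linear threshold $\dconic$ to at most $\sqrt{2\dconic}+O(1)$ at any fixed success probability, with an arbitrarily small increase in the target loss. This saving necessarily costs numerical precision.
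\end{abstract}

\section{Introduction}
\label{sec:intro}

Training a neural network ordinarily means updating every coordinate of a parameter vector $\theta\in\R^P$. A \emph{low-dimensional reparameterization} fixes a map $g$ in advance, sets
\[
  \theta=g(z),\qquad z\in\R^d,\quad d\ll P,
\]
and updates only $z$. Experiments with random affine maps show that $d$ can be a small fraction of $P$, and that training begins to succeed abruptly once $d$ passes a task-dependent value \cite{li,aghajanyan,larsen}.

For affine maps this value has a geometric explanation. The image of $g$ must meet the low-loss region, so its dimension must exceed the effective codimension of that region. Larsen et al.~\cite{larsen} describe the codimension through Gaussian width. Cheng et al.~\cite{cheng} express it, for compact convex targets, as a statistical dimension $\dconic$, and they develop predictors for it from curvature and displacement.

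The explanation does not cover curved maps, although frozen nonlinear generators are used in practice \cite{sen,thrash}. Cheng et al.\ observe that a coordinate-wise bijection of the latent variables leaves the reachable set unchanged. They leave open whether maps that really bend the search space can repay the damage they do to conditioning and optimization. We study the optimization side of this question.

Reachability is not the obstacle, since even a curve can pass close to every point of $\R^P$. The obstacle is that a heavily folded search space tends to contain local minima at points where the loss itself still has a large gradient. This leads to a definite question: \emph{how many latent variables does a frozen map need in order to create no such minima, whatever loss it is later used with?} An affine map needs $d=P$. We show that the answer for general maps is $\sqrt{2P}+O(1)$.

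The square root comes from second derivatives. At a given latent point, the first derivatives of $g$ span at most $d$ directions of parameter space, while the second derivatives can span $d(d+1)/2$. Suppose that the coordinates of $g$ are harmonic. Then any component of the loss gradient that is seen by the second derivatives contributes a traceless matrix to the latent Hessian, and a nonzero traceless matrix has a negative eigenvalue. If $g$ is strongly curved, this turns a potential trap into a saddle. The work lies in arranging this at every point and for every gradient direction, on a latent space that the optimizer cannot simply leave.

The paper makes three contributions.
\begin{itemize}
\item \textbf{Theory.} If $d(d+1)/2>P$, one analytic map works for all $C^2$ losses: every second-order critical point of the latent objective is approximately stationary for the full loss, at any resolution chosen in advance. For analytic coercive losses, plain gradient flow converges to such a point from almost every initialization. If $d(d+3)/2<P$, no $C^2$ map has the first property. At most one value of $d$ is left undecided (Theorem~\ref{thm:main}).

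\item \textbf{Method.} For fixed $\kappa>0$ and $d\ge(1+\kappa)\sqrt{2P}+2$, a random multiscale sinusoidal generator has the same landscape property with polynomial constants. For lower-bounded losses with bounded Hessian, gradient descent with arbitrarily small random perturbations then reaches approximate stationarity in polynomially many steps, from every initialization (Theorem~\ref{thm:generator}).

\item \textbf{Comparison with linear maps.} For a smooth convex loss with compact sublevel sets, $\sqrt{2\dconic}+O(1)$ latent variables suffice where a random linear map needs about $\dconic$, up to an arbitrarily small loss excess (Corollary~\ref{cor:conic}). A map that achieves this without knowing the orientation of the task needs $\Omega(\sqrt{\dconic})$ bits per latent variable (Proposition~\ref{prop:bits}).
\end{itemize}

For nonconvex losses our conclusion is approximate first-order stationarity. We make no claim about global optimality or generalization in that case.

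\section{Related Work}
\label{sec:related}

\paragraph{Random subspaces and nonlinear generators.}
Li et al.~\cite{li} introduced training in random subspaces as a way to measure the intrinsic dimension of an objective. The analyses in \cite{larsen,cheng} rest on random intersection theory, whose sharp form for convex cones is due to Amelunxen et al.~\cite{almt}. Mapping Networks \cite{sen} and MCNC \cite{thrash} replace the subspace by the image of a nonlinear generator. MCNC uses a random sinusoidal network, motivated by its coverage of the sphere, and reports empirical gains over linear parameterizations. Our explicit generator is also sinusoidal, but it is harmonic and has many scales. Our proofs use both features and do not apply to those architectures.

\paragraph{Gradient flow with few parameters.}
The closest earlier work is that of Yarotsky~\cite{yarotsky}. For the square loss and any prescribed distribution of targets in $\R^P$, he constructs a two-parameter model on which gradient flow from a fixed initial point learns all targets outside a set of small probability. He also shows that when $d<P$ and the initial Jacobian has full rank, an open set of targets is trapped by a local minimum. Thus exact learning of all targets is impossible, and the two-parameter theorem says nothing about the exceptional targets or about other initializations. We allow an arbitrarily small tolerance and ask for a guarantee covering all losses and the whole latent space. Our lower bound is a second-order version of his trapping argument. The matching upper bound is the main result of this paper.

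\paragraph{Benign parameterizations.}
For smooth semidefinite programs with $m$ constraints and generic costs, Boumal et al.~\cite{bvb} prove that the rank-$p$ Burer--Monteiro factorization has no spurious second-order critical points when $p(p+1)/2>m$. Waldspurger and Waters~\cite{ww} show that this is essentially tight. Our condition has the same form and also comes from counting the dimension of a space of symmetric matrices. In their setting, however, $p$ counts the columns of a matrix variable, whereas $d$ here counts all trainable scalars and the loss is arbitrary. Levin et al.~\cite{lkb} characterize when critical points of a smooth parameterization are stationary on its image. We require approximate stationarity in the ambient space, whose dimension is much larger than that of the image.

\paragraph{Geometric and analytic tools.}
The number $d(d+3)/2$ of first and second derivatives is familiar from the theory of free maps \cite{gromov}. Our first construction starts from Millson's hyperbolic manifolds \cite{millson}. Translating one harmonic form by a dense commensurator to obtain many others is a known device in the study of virtual Betti numbers \cite{venkataramana}. Our second construction interleaves lacunary series, as Ramey and Ullrich~\cite{ramey} did to bound derivatives of Bloch functions from below. The analysis of perturbed descent adapts the coupling argument of Jin et al.~\cite{jin}.

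\section{Methodology}
\label{sec:method}

\subsection{Problem Setup and Benign Reparameterization}

Let $Z\subseteq\R^d$ be a nonempty open set, let $g:Z\to\R^P$ be a $C^2$ map, and let $\cL:\R^P\to\R$ be a $C^2$ loss. The \emph{latent objective} is $f=\cL\circ g$. A point $z$ is \emph{second-order critical} if $\nabla f(z)=0$ and $\nabla^2f(z)\succeq0$. Every local minimum is second-order critical. A loss is \emph{coercive} if its sublevel sets are bounded. Unmarked norms are Euclidean norms for vectors and operator norms for matrices, and ``analytic'' means real-analytic.

\begin{definition}[Benign and trainable maps]
\label{def:benign}
Let $r>0$. The map $g$ is \emph{$r$-benign} if, for every $C^2$ loss $\cL$ and every second-order critical point $z$ of $\cL\circ g$, the parameter $\theta=g(z)$ satisfies
\begin{equation}
  \|\nabla\cL(\theta)\|\le r\,\|\nabla^2\cL(\theta)\|.
  \label{eq:benign}
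\end{equation}
It is \emph{$r$-trainable} if, in addition, the following holds for every analytic coercive $\cL$. From every initial point, the gradient flow $\dot z=-\nabla(\cL\circ g)(z)$ exists for all time and converges to a point of $Z$, and for Lebesgue-almost every initial point the limit is second-order critical.
\end{definition}

The resolution $r$ is a length in parameter space. For the square loss $\frac12\|\theta-\theta^\star\|^2$, condition \eqref{eq:benign} reads $\|\theta-\theta^\star\|\le r$. The second half of the definition rules out maps that are benign only because trajectories run off the edge of their domain.

If $g$ is $r$-benign or $r$-trainable, then $\theta_0+\sigma g$ has the same property with resolution $\sigma r$, for every $\theta_0\in\R^P$ and $\sigma>0$. To see this, apply the definition to $\cL(\theta_0+\sigma\,\cdot)$. Hence
\[
  \dcrit(P):=\min\{d:\text{some map with $d$ latent variables is $r$-trainable}\}
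\]
does not depend on $r$.

Both of our constructions use the following criterion. For $v\in\R^P$, write $g_v=\ip{v}{g}$. With $w=\nabla\cL(g(z))$ held fixed, the chain rule gives
\begin{equation}
  \nabla f(z)=\nabla g_w(z),\qquad
  \nabla^2f(z)=\nabla^2g_w(z)+Dg(z)^\top\nabla^2\cL(g(z))\,Dg(z).
  \label{eq:chain}
\end{equation}

\begin{lemma}[Curvature criterion]
\label{lem:criterion}
Suppose that whenever $\|v\|=1$ and $\nabla g_v(z)=0$, there is $e\in\R^d$ with
\[
  a:=-e^\top\nabla^2g_v(z)\,e>0
  \qquad\text{and}\qquad
  \|Dg(z)e\|^2\le ra.
\]
Then $g$ is $r$-benign.
\end{lemma}

\begin{proof}
Let $z$ be second-order critical and let $w=\nabla\cL(g(z))$. We may assume $w\ne0$. By \eqref{eq:chain}, the hypothesis applies to $v=w/\|w\|$, and
\[
  0\le e^\top\nabla^2f(z)\,e\le-a\|w\|+ra\,\|\nabla^2\cL(g(z))\|.\qedhere
\]
\end{proof}

\subsection{Critical Dimension for Nonlinear Maps}

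\begin{theorem}[Square-root critical dimension]
\label{thm:main}
Let $P,d\ge1$.
\begin{enumerate}[label=\textup{(\roman*)}]
\item Suppose $d(d+1)/2>P$. For every $r>0$ and $\theta_0\in\R^P$, there is an analytic $r$-trainable map $g$ from the open unit ball of $\R^d$ to $\R^P$ with $g(0)=\theta_0$. Moreover, $\cL\circ g$ attains its minimum for every continuous coercive $\cL$.

\item Suppose $d(d+3)/2<P$, and let $g:Z\to\R^P$ be any $C^2$ map. For every $z\in Z$ and $R>0$, there is a target $\theta^\star$ with $\|g(z)-\theta^\star\|=R$ such that $z$ is a second-order critical point of $\frac12\|g-\theta^\star\|^2$. For $z$ in an open dense subset of $Z$, it is a local minimum. In particular, $g$ is not $r$-benign for any $r$.
\end{enumerate}
Consequently, if $d_0$ is the least integer with $d_0(d_0+1)/2>P$ and $d_0\ge1$, then
\[
  \dcrit(P)\in\{d_0-1,\ d_0\}.
\]
\end{theorem}

The proof is in Appendix~\ref{app:main}.

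\paragraph{Implications of the theorem.}
For $P=10^6$, the critical dimension is $1413$ or $1414$. The map in part~(i) is chosen before the architecture and the data, and a finer resolution requires no additional latent variables.

Consider a network with analytic activations, such as $\tanh$, softplus or GELU, trained with square or cross-entropy loss and weight decay. Its loss is analytic and coercive. Let $\beta$ bound the Hessian on the initial sublevel set, which is compact. Then latent gradient flow converges, from almost every initialization, to a parameter whose \emph{full} gradient has norm at most $\beta r$. If the loss also satisfies the Polyak--\L ojasiewicz inequality $\|\nabla\cL\|^2\ge2\mu(\cL-\cL^\star)$ on that set, where $\cL^\star=\min\cL$, the final excess loss is at most $\beta^2r^2/(2\mu)$.

Below the threshold the failure is severe. For every map, an open dense set of latent points are local minima for suitable square losses, and the targets of those losses can be arbitrarily far away.

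Theorem~\ref{thm:main} can also be applied inside a random subspace, which removes the dependence on $P$. Following \cite{cheng}, let $S=\{\theta:\cL(\theta)\le\cL^\star+\varepsilon\}$ be compact and convex, with $\varepsilon>0$ and $\theta_0\notin S$. Put
\[
  C=\{t(\theta-\theta_0):t\ge0,\ \theta\in S\},\qquad
  \dconic=\delta(C^\circ)=\mathbb{E}\,\operatorname{dist}(X,C)^2,\quad X\sim\mathcal{N}(0,I_P).
\]
For $\eta\in(0,1)$, let $\ell=\log(4/\eta)$ and $\lambda=4\sqrt{\dconic\,\ell}+16\ell$. By \cite[Theorem~7.1]{almt}, a uniformly random $N$-dimensional affine slice through $\theta_0$ satisfies
\begin{equation}
  \mathbb{P}[\text{slice meets }S]\ge1-\eta\ \text{ if }N\ge\dconic+\lambda,
  \qquad
  \mathbb{P}[\text{slice meets }S]\le\eta\ \text{ if }N\le\dconic-\lambda.
  \label{eq:conic}
\end{equation}

\begin{corollary}[Square root of the conic threshold]
\label{cor:conic}
Let $\cL$ be convex and $C^2$ with $\|\nabla^2\cL\|\le\beta$, let $S$ be compact, and let $\theta_0\notin S$. Fix $\eta\in(0,1)$ and $\varepsilon'\in(0,\varepsilon]$, and suppose that
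\[
  d\ge\sqrt{2\dconic}+8\sqrt{\log(4/\eta)}.
\]
There is a random analytic map $g$ on the unit ball of $\R^d$, whose law depends on $\cL$ only through $\dconic$, $\beta$ and $\diam S$, such that the following holds with probability at least $1-\eta$. The objective $\cL\circ g$ attains its minimum, and all of its second-order critical points have loss at most $\cL^\star+\varepsilon+\varepsilon'$. If $\cL$ is analytic, gradient flow converges to such a point from almost every initialization.
\end{corollary}

The corollary covers every positive-definite quadratic model. Its proof is in Appendix~\ref{app:conic}.

\subsection{Random Harmonic Generators}

The map of Theorem~\ref{thm:main} comes from a compactness argument. We now give an explicit alternative. Let the latent space be the half-space
\[
  Z=\{z=(x,y):x\in\R^{d-1},\ y>0\},\qquad z_0=(0,1),
\]
and let $\Omega\subset\Z^{d-1}$ consist of the coordinate vectors $e_i$ and the sums $e_i+e_j$ with $i<j$. For $t\in\{0,1,2,3\}$ and $\omega\in\Omega$, draw independent vectors $a_{t,\omega},b_{t,\omega}\sim\mathcal{N}(0,I_P)$. Extend them to all $t\in\Z$ with period four, and define
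\begin{align}
  \Psi_t(x,y)&=\sum_{\omega\in\Omega}e^{-\|\omega\|y}
  \bigl(a_{t,\omega}\cos\ip{\omega}{x}+b_{t,\omega}\sin\ip{\omega}{x}\bigr),\notag\\
  \Phi(z)&=\sum_{t\in\Z}\bigl(\Psi_t(2^tz)-\Psi_t(2^tz_0)\bigr),
  \qquad g=\theta_0+\sigma\Phi.
  \label{eq:generator}
\end{align}
The series converges locally uniformly with all its derivatives, and every coordinate of $\Phi$ is harmonic. The generator consists of a deterministic feature map followed by a frozen Gaussian matrix. We call the $t$th term an \emph{octave}. The coordinate $y$ selects the active octaves, namely those with $2^ty$ of order one.

\subsection{Training and Complexity}

At height $y$ the generator varies on the length scale $y$, so we take the learning rate proportional to $y^2$. Algorithm~\ref{alg:train} updates this rate and adds a small perturbation each time the iterate has moved a fixed fraction of that scale.

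\begin{algorithm}[ht]
\caption{Perturbed latent gradient descent}
\label{alg:train}
\begin{algorithmic}[1]
\REQUIRE Initial point $z=(x,y)$, tolerance $\tau$, base rate $\alpha$, radii $\nu<\rho$.
\WHILE{$\|\nabla\cL(g(z))\|>\tau$}
  \STATE Draw $z'$ uniformly from the ball of radius $\nu y$ about $z$.
  \REPEAT
    \STATE $z'\leftarrow z'-\alpha y^2\,\nabla(\cL\circ g)(z')$
  \UNTIL{$\|z'-z\|>\rho y$}
  \STATE Set $z=(x,y)\leftarrow z'$.
\ENDWHILE
\RETURN $g(z)$.
\end{algorithmic}
\end{algorithm}

\begin{theorem}[Explicit generator with a polynomial step bound]
\label{thm:generator}
There is an absolute constant $c_0$ with the following property. Let $\kappa\in(0,1]$, let $d\ge(1+\kappa)\sqrt{2P}+2$, and put $\Lambda=d^{c_0/\kappa}$. With probability at least $1-2e^{-d^2/2}$, the generator \eqref{eq:generator} satisfies both statements below.
\begin{enumerate}[label=\textup{(\roman*)}]
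\item For every $\sigma>0$, the map $g$ is $\sigma\Lambda^3$-benign.

\item Let $\beta,\Delta,\tau>0$ satisfy $Q:=\sqrt{2\beta\Delta}/\tau\ge1$, let $\eta\in(0,1)$, and choose
\[
  \sigma=\frac{\tau}{\beta\Lambda^5},\qquad
  \alpha=\frac{\beta}{16Q\tau^2},\qquad
  \rho=\Lambda^{-4},\qquad
  0<\nu\le\eta(\Lambda Q)^{-30}.
\]
Let $\cL$ be any $C^2$ loss with $\|\nabla^2\cL\|\le\beta$, and let $z$ be any initial point with $\cL(g(z))-\inf\cL\le\Delta$. With probability at least $1-\eta$ over its perturbations, Algorithm~\ref{alg:train} returns $\theta$ with $\|\nabla\cL(\theta)\|\le\tau$ after at most
\[
  \Lambda^{23}Q^3\log^2(1/\nu)
\]
gradient steps in exact arithmetic.
\end{enumerate}
\end{theorem}

The proof is in Appendix~\ref{app:generator}. One draw of the coefficients serves all losses, including losses chosen after the draw. We have not optimized the exponents.

\begin{remark}[Finitely many octaves]
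Started at $z_0$, the algorithm stays at heights with $|\log y|$ polynomial in $\Lambda$, $Q$ and $\log(1/\nu)$. By \eqref{eq:octave} below, octaves with $2^ty\notin[\Lambda^{-3},\Lambda^3]$ contribute at most $(2\Lambda y^2)^{-1}$ to the Hessians in Lemma~\ref{lem:uniform}. Hence part~(ii), with $2\Lambda$ in place of $\Lambda$ and initial point $z_0$, also holds for a truncation of \eqref{eq:generator} to polynomially many octaves.
\end{remark}

Curvature reduces the number of latent variables, but it cannot reduce the information they must carry. For an orthogonal matrix $U$, let $S_U=\theta_0+U(S-\theta_0)$ be the low-loss region of the rotated task. Rotation does not change any quantity in Corollary~\ref{cor:conic}.

\begin{proposition}[Precision cost]
\label{prop:bits}
Let $S$ be compact and convex with $\theta_0\notin S$. Let $U$ be Haar distributed, and let $g$ be any random map independent of $U$. If each of the $d$ latent variables is restricted to a fixed set of $2^b$ values, then
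\[
  \mathbb{P}\bigl[g(z)\in S_U\text{ for some admissible }z\bigr]
  \le2^{db}\,e^{-(\dconic-1)/2}.
\]
\end{proposition}

Success with constant probability at $d=O(\sqrt{\dconic})$ therefore requires $b=\Omega(\sqrt{\dconic})$. In the other direction, at a fixed word length $b$, no map that is independent of the task orientation improves on random subspaces by more than a factor $O(b)$.

\section{Discussion and Conclusion}
\label{sec:discussion}

\paragraph{Effective codimension is a threshold for linear maps.}
One might expect that a curved search space of dimension well below $\dconic$ could reach the low-loss region only at the price of a landscape full of traps. Corollary~\ref{cor:conic} shows that this is false down to about $\sqrt{2\dconic}$ dimensions. By Proposition~\ref{prop:bits}, $\dconic$ still governs general maps, as a lower bound on the order of the number of latent bits.

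\paragraph{Limitations and future directions.}
Our losses are twice differentiable, which excludes ReLU networks, and convergence without perturbations is proved only for analytic coercive losses. A benign map may still create local minima near saddle points of a nonconvex loss. The lower bound in Theorem~\ref{thm:main} concerns maps that serve all targets at once. We do not show that $\sqrt{2\dconic}$ is necessary for a random map and a single loss. The exponents in Theorem~\ref{thm:generator} are too large to support a practical recommendation, and we report no experiments.

The remaining gap of one dimension appears to involve global geometry. For $d=2$ and $P=3$, an $r$-benign immersion has Gaussian curvature at most $-r^{-2}$, and Efimov's theorem \cite{efimov} says that such a surface cannot be complete.

\paragraph{Conclusion.}
A frozen map with $\sqrt{2P}+O(1)$ latent variables can confine the second-order critical points of every $C^2$ loss to approximately stationary parameters, and no map with substantially fewer variables can. A random sinusoidal generator comes within any fixed factor of this dimension with polynomial constants.

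\appendix
\numberwithin{equation}{section}

\section{Proof of the Critical-Dimension Theorem}
\label{app:main}

\subsection{Hyperbolic preliminaries}

In part~(i) we have $d\ge2$. Identify the open unit ball with hyperbolic space $\HH^d$ through the metric $4\|dz\|^2/(1-\|z\|^2)^2$. In this appendix, $\grad$, $\Hess$ and ``harmonic'' refer to that metric. At a critical point of a function, $\Hess$ agrees with the Euclidean Hessian as a bilinear form.

Let $G$ be the group of orientation-preserving isometries of $\HH^d$. The commensurator $\Comm(\Gamma)$ of a subgroup $\Gamma<G$ is the set of $c\in G$ for which $\Gamma\cap c^{-1}\Gamma c$ has finite index in both $\Gamma$ and $c^{-1}\Gamma c$. We use three known facts.

\begin{enumerate}[label=(F\arabic*)]
\item For every $d\ge2$, there is a discrete torsion-free subgroup $\Gamma<G$ such that $\Gamma\backslash\HH^d$ is a closed manifold with positive first Betti number and $\Comm(\Gamma)$ is dense in $G$. Millson~\cite{millson} constructs closed arithmetic manifolds with positive first Betti number; for $d=2$, any closed orientable arithmetic surface will do. Arithmetic lattices have dense commensurators \cite{borel}.

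\item On an analytic Riemannian manifold, a forward gradient trajectory of an analytic function that stays in a compact set has finite length and converges to a critical point \cite{loj}.

\item Let $T$ be a $C^1$ self-map of a manifold whose differential is invertible everywhere. The set of points whose orbit converges to a fixed point at which $DT$ has an eigenvalue of modulus greater than one has measure zero \cite{lee}.
\end{enumerate}

Fix $\Gamma$ as in (F1). For a subgroup $\Gamma'<\Gamma$, call a harmonic function $h$ on $\HH^d$ \emph{$\Gamma'$-periodic} if $h\circ\gamma-h$ is a rational constant for every $\gamma\in\Gamma'$. Call it \emph{periodic} if this holds for some $\Gamma'$ of finite index.

If $h$ is $\Gamma'$-periodic with $\Gamma'$ of finite index and $c\in\Comm(\Gamma)$, then $h\circ c$ is periodic. Indeed, for $\gamma$ in the finite-index subgroup $\Gamma\cap c^{-1}\Gamma'c$,
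\[
  h\circ c\circ\gamma-h\circ c=\bigl(h\circ(c\gamma c^{-1})-h\bigr)\circ c
\]
is a rational constant.

Let $T_z$ be the tangent space at $z$, and let $\Sym_0(T_z)$ be the space of traceless symmetric bilinear forms on it. The \emph{jet} of a harmonic function $h$ at $z$ is
\[
  j_zh=(\grad h(z),\Hess h(z))\in J_z:=T_z\oplus\Sym_0(T_z),
  \qquad
  \dim J_z=d+\frac{d(d+1)}2-1.
\]

\begin{lemma}[Periodic functions span all jets]
\label{lem:jets}
There are a finite-index subgroup $\Gamma'<\Gamma$ and $\Gamma'$-periodic functions $h_1,\dots,h_n$ whose jets span $J_z$ at every $z\in\HH^d$.
\end{lemma}

\begin{proof}
By (F1) and the Hodge theorem, $\Gamma\backslash\HH^d$ carries a nonzero harmonic one-form with integer periods. Its lift to $\HH^d$ is $du$ for a nonconstant $\Gamma$-periodic harmonic function $u$. The Hessian of $u$ is not identically zero, because $\HH^d$ has no nonzero parallel vector field.

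\emph{One point.} Fix $z$, and let $W\subseteq J_z$ be the span of the jets $j_z(u\circ c)$ with $c\in\Comm(\Gamma)$. Since $W$ is closed and $\Comm(\Gamma)$ is dense, $W$ is also the span of these jets over all $c\in G$. It is therefore invariant under the stabilizer $SO(d)$ of $z$.

The spaces $T_z$ and $\Sym_0(T_z)$ are irreducible and non-isomorphic real representations of $SO(d)$. Hence $W$ is $0$, one of these two summands, or $J_z$. The group $G$ is transitive, and neither $\grad u$ nor $\Hess u$ vanishes identically. Thus $W$ projects nontrivially to both summands, and $W=J_z$.

\emph{All points.} Choose a compact set $K$ with $\Gamma K=\HH^d$. Spanning is an open condition on $z$, so there are finitely many periodic functions $u_i$ whose jets span at every point of $K$. Choose a normal subgroup $\Gamma'$ of finite index in $\Gamma$ for which all of them are $\Gamma'$-periodic, and write $\Gamma=\bigcup_j\Gamma'\gamma_j^{-1}$ as a finite union.

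By normality, the functions $u_i\circ\gamma_j$ are $\Gamma'$-periodic. Their jets span at every point of $K'=\bigcup_j\gamma_j^{-1}K$. Composition with an element of $\Gamma'$ changes each function only by a constant, so their jets span at every point of $\Gamma'K'=\HH^d$.
\end{proof}

\subsection{A harmonic map with no vanishing jet}

\begin{lemma}[Generic projection]
\label{lem:generic}
If $P<d(d+1)/2$, there are a map $\Phi:\HH^d\to\R^P$ with harmonic coordinates and a homomorphism $\chi:\Gamma'\to\Z^P$ such that
\[
  \Phi\circ\gamma=\Phi+\chi(\gamma)\quad(\gamma\in\Gamma'),
  \qquad
  j_z\ip{v}{\Phi}\ne0\quad(z\in\HH^d,\ v\ne0).
\]
\end{lemma}

\begin{proof}
Let $h=(h_1,\dots,h_n)$ be given by Lemma~\ref{lem:jets}. The jets of these functions descend to the closed manifold $M=\Gamma'\backslash\HH^d$. Consider
\[
  I=\bigl\{(z,v,A)\in M\times\mathbb{S}^{P-1}\times\R^{P\times n}:\ j_z(v^\top Ah)=0\bigr\}.
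\]
For fixed $(z,v)$, the linear map $A\mapsto j_z(v^\top Ah)$ is onto $J_z$. Hence $I$ is a smooth vector bundle over $M\times\mathbb{S}^{P-1}$, and
\[
  \dim I=d+(P-1)+Pn-\dim J_z=Pn+P-\frac{d(d+1)}2<Pn.
\]
The projection of $I$ to $\R^{P\times n}$ therefore has measure zero. It is closed because $M\times\mathbb{S}^{P-1}$ is compact. Choose a rational matrix $A$ outside it, and put $\Phi=Ah$.

The map $\gamma\mapsto\Phi\circ\gamma-\Phi$ is a homomorphism from $\Gamma'$ to $\mathbb{Q}^P$. Since $\Gamma'$ is finitely generated, multiplying $A$ by a positive integer makes its values integral.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:main}(i)}

Take $\Phi$ from Lemma~\ref{lem:generic}. It is analytic because its coordinates are harmonic. It suffices to prove the claims for $\Phi$ with some finite resolution $r_0$. The map $g=\theta_0+(r/r_0)(\Phi-\Phi(0))$ then has all the required properties.

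\emph{Benign landscape.} The pairs $(z,v)\in M\times\mathbb{S}^{P-1}$ with $\grad\Phi_v(z)=0$ form a compact set. On that set, $\Hess\Phi_v(z)$ is nonzero and traceless, so its least eigenvalue is negative. By compactness, this eigenvalue is at most $-a_0$ for some $a_0>0$. Also by compactness, there is $b_0$ with $\|D\Phi(z)e\|\le b_0$ for all hyperbolic unit vectors $e$. Lemma~\ref{lem:criterion} shows that $\Phi$ is $r_0$-benign with $r_0=b_0^2/a_0$.

\emph{Compact sublevel sets.} Let $Y=(\ker\chi)\backslash\HH^d$. The map $\Phi$ descends to $Y$, and we claim that it is proper there. Choose a compact set $K'$ with $\Gamma'K'=\HH^d$. The image of $\gamma K'$ in $Y$ is compact and depends only on $\chi(\gamma)\in\Z^P$, and these images cover $Y$. Since
\[
  \Phi(\gamma K')=\Phi(K')+\chi(\gamma),
\]
only finitely many of them meet the preimage of a bounded set. This proves the claim.

For a continuous coercive $\cL$, the function $f=\cL\circ\Phi$ thus descends to a function on $Y$ with compact sublevel sets. In particular, it attains its minimum.

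\emph{Convergence.} Now let $\cL$ be analytic and coercive. Every trajectory of $\dot z=-\grad f(z)$ on $Y$ stays in a compact sublevel set. It therefore exists for all time and, by (F2), has finite length. Its lifts to $\HH^d$ have the same length. Since $\HH^d$ is complete, they converge to critical points inside the ball.

The hyperbolic and Euclidean gradients are related by
\[
  \grad f(z)=\tfrac14(1-\|z\|^2)^2\,\nabla f(z).
\]
Along a trajectory that converges inside the ball, the scalar factor is bounded above and away from zero. Hence the Euclidean flow from the same initial point follows the same curve, exists for all time, and has the same limit.

\emph{Avoiding saddles.} The time-one map $T$ of the Euclidean flow is a smooth self-map of the ball with invertible differential. At a critical point, $DT=\exp(-\nabla^2f)$. If that point is not second-order critical, $DT$ has an eigenvalue greater than one. By (F3), the initial points that converge to such points form a null set. Thus $\Phi$ is $r_0$-trainable. \qed

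\subsection{Proof of Theorem~\ref{thm:main}(ii)}

There are $d(d+3)/2<P$ vectors $\partial_ig(z)$ and $\partial_i\partial_jg(z)$ with $i\le j$. Choose a unit vector $v$ orthogonal to all of them, and put $\theta^\star=g(z)-Rv$. For $f=\frac12\|g-\theta^\star\|^2$, formula \eqref{eq:chain} gives
\[
  \nabla f(z)=0,\qquad\nabla^2f(z)=Dg(z)^\top Dg(z)\succeq0.
\]
At this point $\|\nabla\cL\|=R$ and $\|\nabla^2\cL\|=1$. Since $R$ is arbitrary, $g$ is not $r$-benign for any $r$.

The rank of $Dg$ is locally constant on an open dense subset of $Z$. Let $z$ belong to that subset. If the rank is zero, $g$ is constant near $z$, and $z$ is a local minimum. Otherwise the constant rank theorem gives $g=\tilde g\circ\pi$ near $z$, where $\pi$ is a $C^2$ submersion and $\tilde g$ is a $C^2$ immersion.

The map $\tilde g$ is the composition of $g$ with a local section of $\pi$ through $z$. Hence $v$ is orthogonal to its first and second derivatives at $\pi(z)$. It follows that $\frac12\|\tilde g-\theta^\star\|^2$ has zero gradient and Hessian $D\tilde g^\top D\tilde g\succ0$ at $\pi(z)$. Thus $z$ is a local minimum of $f$.

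Finally, part~(i) gives $\dcrit(P)\le d_0$. If $d\le d_0-2$, then
\[
  \frac{d(d+3)}2\le\frac{d_0(d_0-1)}2-1<P,
\]
so part~(ii) gives $\dcrit(P)\ge d_0-1$. \qed

\section{Analysis of the Random Harmonic Generator}
\label{app:generator}

All derivatives in this appendix are Euclidean, $\Phi$ is the map \eqref{eq:generator}, and $\|\cdot\|_F$ is the Frobenius norm of a matrix or tensor. The hypothesis of Theorem~\ref{thm:generator} implies $d\ge4$.

\subsection{Uniform negative curvature}

\begin{lemma}[Derivative and curvature bounds]
\label{lem:uniform}
If $c_0$ is large enough, the following holds with probability at least $1-2e^{-d^2/2}$. For all $z=(x,y)\in Z$ and all unit vectors $v\in\R^P$,
\begin{align}
  \|D^k\Phi_v(z)\|_F&\le\Lambda y^{-k}\qquad(k=1,2,3),\label{eq:upper}\\
  \lambda_{\min}\bigl(\nabla^2\Phi_v(z)\bigr)&\le-\Lambda^{-1}y^{-2}.\label{eq:lower}
\end{align}
\end{lemma}

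\begin{proof}
Put $n_\omega=(\omega,\mathrm{i}\|\omega\|)\in\mathbb{C}^d$ and $c_{t,\omega}=\ip{v}{a_{t,\omega}}-\mathrm{i}\ip{v}{b_{t,\omega}}$. Then
\[
  \ip{v}{\Psi_t(z)}=\operatorname{Re}\sum_{\omega\in\Omega}c_{t,\omega}\,e^{\mathrm{i}n_\omega^\top z},
  \qquad n_\omega^\top n_\omega=0,\qquad\|n_\omega\|\le2.
\]
In particular, $\nabla^2\Phi_v(z)$ lies in the space $\Sym_0$ of traceless symmetric $d\times d$ matrices, which has dimension $m=d(d+1)/2-1$.

\emph{Upper bounds.} Collect the $8|\Omega|\le4d^2$ independent coefficient vectors as the columns of a Gaussian matrix $A$. Since $P\le d^2$, the standard bound on its largest singular value gives $\|A\|\le4d$ with probability at least $1-e^{-d^2/2}$. On this event, $\sum_\omega|c_{t,\omega}|\le4d^2$ for every $t$ and every unit $v$. The $t$th octave therefore satisfies
\begin{equation}
  \bigl\|D^k_z\ip{v}{\Psi_t(2^tz)}\bigr\|_F\le32d^2\,2^{kt}e^{-2^ty}
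  \qquad(k=1,2,3).
  \label{eq:octave}
\end{equation}
The sum $\sum_t(2^ty)^ke^{-2^ty}$ is bounded by an absolute constant. Hence
\begin{equation}
  \|D^k\Phi_v(z)\|_F\le Ky^{-k},\qquad K=c_1d^2,
  \label{eq:K}
\end{equation}
for an absolute constant $c_1\ge32$.

\emph{A small-ball bound at one point.} Fix a unit vector $v$ and a point $z$ with $1\le y\le2$. In this step we do not condition on $\|A\|$. The matrix $X=\nabla^2\Phi_v(z)$ is a sum of four independent centered Gaussian matrices, one for each residue of $t$ modulo four. Residue zero contributes
\[
  -\operatorname{Re}\sum_{\omega\in\Omega}c_{0,\omega}\,\psi(n_\omega^\top z)\,n_\omega n_\omega^\top,
  \qquad
  \psi(\zeta)=\sum_{t\in4\Z}4^te^{\mathrm{i}2^t\zeta}.
\]
The imaginary part of $n_\omega^\top z$ lies in $[1,2\sqrt2]$. In this range the term $t=0$ dominates:
\[
  |\psi(n_\omega^\top z)|\ge e^{-2\sqrt2}-\frac1{255}-\sum_{j\ge1}256^je^{-16^j}>\frac1{20}.
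\]

Let $B\in\Sym_0$ and put $\mu=\max_\omega|n_\omega^\top Bn_\omega|$. The frequencies $e_i$ give $|B_{ii}-B_{dd}|\le\mu$ and $|B_{id}|\le\mu/2$ for $i<d$. The frequencies $e_i+e_j$ then give $|B_{ij}|\le3\mu/2$ for $i<j<d$. Since $B$ is traceless, $|B_{dd}|\le\mu$ and $|B_{ii}|\le2\mu$. Thus $\|B\|_F\le2d\mu$, and
\[
  \operatorname{Var}\operatorname{tr}(BX)
  \ge\sum_{\omega}|\psi(n_\omega^\top z)|^2\,|n_\omega^\top Bn_\omega|^2
  \ge\frac{\|B\|_F^2}{(40d)^2}.
\]
In an orthonormal eigenbasis of its covariance, $X$ has $m$ independent Gaussian coordinates, each with standard deviation at least $1/(40d)$. Consequently, for every $p>0$,
\begin{equation}
  \mathbb{P}\bigl[\|X\|_F\le p\bigr]\le(40dp)^m.
  \label{eq:smallball}
\end{equation}

\emph{Reduction to a finite net.} Let $s\in(0,1)$, and let $n\ge0$ be the least integer with $4^{-n}\le s$, so that $2^n\le2s^{-1/2}$. Suppose that $\|A\|\le4d$ and that
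\begin{equation}
  \|\nabla^2\Phi_v(z)\|_F\le Ks
  \quad\text{for some unit $v$ and some $z$ with $1\le y\le2$.}
  \label{eq:bad}
\end{equation}
The octaves $t\ge-n$ have period $2\pi2^n$ in each coordinate of $x$. By \eqref{eq:octave}, the remaining octaves contribute at most $K4^{-n}\le Ks$ to the Hessian at any point. We can therefore move $z$ into the box $[0,2\pi2^n]^{d-1}\times[1,2]$ and keep the Hessian norm at most $3Ks$.

A grid of spacing $s/\sqrt d$ gives an $s$-net of this box with at most $(14\sqrt d)^ds^{-3d/2}$ points. The unit sphere of $\R^P$ has an $s$-net with at most $(3/s)^P$ points. By \eqref{eq:K}, some pair of net points has Hessian norm at most $5Ks$.

By \eqref{eq:smallball} and a union bound, the probability that $\|A\|\le4d$ and \eqref{eq:bad} both hold is at most
\[
  3^P(14\sqrt d)^d(200dK)^m\,s^q\le\tfrac14\,d^{c_2d^2}s^q,
  \qquad
  q=m-P-\frac{3d}2=\frac{d(d-2)}2-1-P,
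\]
where $c_2$ is an absolute constant. The hypothesis on $d$ gives $P\le(d-2)^2/(2(1+\kappa))$, so
\[
  q\ge\frac{(d-2)^2}2\cdot\frac{\kappa}{1+\kappa}\ge\frac{\kappa d^2}{16}.
\]
Taking $s=d^{-16(c_2+1)/\kappa}$ makes the probability at most $\frac14d^{-d^2}$.

\emph{All heights.} Up to an additive constant, $z'\mapsto\Phi(2^{-j}z')$ is the same generator with its coefficients shifted by $j$ modulo four. Apply the previous step to all four shifts. The total failure probability, including the event $\|A\|>4d$, is at most $e^{-d^2/2}+d^{-d^2}\le2e^{-d^2/2}$.

Every $z\in Z$ equals $2^{-j}z'$ for some $j\in\Z$ and some $z'$ of height in $[1,2]$. Outside the failure event we therefore have
\[
  \|\nabla^2\Phi_v(z)\|_F\ge4^jKs\ge Ks\,y^{-2}.
\]
If $B\in\Sym_0$ has least eigenvalue $-p$, then $B+pI\succeq0$ and
\[
  \|B\|_F\le\|B+pI\|_F\le\operatorname{tr}(B+pI)=dp.
\]
Since $K\ge d$, we obtain $\lambda_{\min}(\nabla^2\Phi_v(z))\le-sy^{-2}$. Finally, choose $c_0$ so that $\Lambda=d^{c_0/\kappa}\ge\max\{K,1/s,10^5\}$.
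\end{proof}

On this event, Lemma~\ref{lem:criterion} applies to $\Phi$ with $r=\Lambda^3$, taking $e$ to be a unit eigenvector for the least eigenvalue. Scaling proves Theorem~\ref{thm:generator}(i).

\subsection{Proof of Theorem~\ref{thm:generator}(ii)}

Assume \eqref{eq:upper} and \eqref{eq:lower}, and recall that $\Lambda\ge\max\{d,10^5\}$. Call one pass through the outer loop of Algorithm~\ref{alg:train} a \emph{stage}.

Consider a stage that starts at $z=(x,y)$ with $\cL(g(z))-\inf\cL\le\Delta$, and put $w=\nabla\cL(g(z))$. The stopping rule and the standard inequality $\|\nabla\cL\|^2\le2\beta(\cL-\inf\cL)$ give
\[
  \tau<\|w\|\le Q\tau.
\]
Define $\widetilde\Phi(\xi)=\Phi(z+y\xi)$ and $\varphi(\xi)=\cL(g(z+y\xi))$. In these coordinates, the stage draws $\xi_0$ uniformly from the ball of radius $\nu$ and iterates
\[
  \xi_{j+1}=\xi_j-\alpha\nabla\varphi(\xi_j)
\]
until $\|\xi_j\|>\rho$.

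\emph{Local estimates.} Put $B=\sigma\nabla^2\widetilde\Phi_w(0)$ and $\gamma=\sigma\|w\|/\Lambda$. Then
\[
  \lambda_{\min}(B)\le-\gamma,\qquad
  \alpha\|B\|\le\alpha\sigma\Lambda\|w\|\le\frac{\rho}{16},\qquad
  \frac1{Q\Lambda^7}\le\alpha\gamma\le1.
\]
Let $\|\xi\|\le2\rho\le1/2$. The corresponding height is at least $y/2$, so the first three derivatives of $\widetilde\Phi_v$ have norm at most $8\Lambda$ for every unit $v$. The loss gradient at $g(z+y\xi)$ therefore differs from $w$ by at most $4\beta\sigma\Lambda\le\|w\|$. From \eqref{eq:chain} we obtain
\begin{align}
  \|\nabla\varphi(\xi)\|&\le16\sigma\Lambda\|w\|\le\rho/\alpha,\label{eq:step}\\
  \|\nabla^2\varphi(\xi)-B\|
  &\le16\rho\sigma\Lambda\|w\|+96\beta\sigma^2\Lambda^2
  \le\frac{112\gamma}{\Lambda^2}\le\frac{\gamma}{100d}.\label{eq:hess}
\end{align}
By \eqref{eq:step}, every iterate of the stage, including the last, lies in the ball of radius $2\rho$.

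\emph{Length of a stage.} At most $d-1$ eigenvalues of $B$ lie in $(-\gamma,-\gamma/2)$. This interval therefore contains an open subinterval $(-a-h,-a)$ with no eigenvalue, where $h=\gamma/(2d)$ and $a\ge\gamma/2$. Let $V\ne\{0\}$ be the span of the eigenvectors with eigenvalue at most $-a-h$, and let $\Pi$ be the orthogonal projection onto $V$.

Consider two sequences of iterates that stay in the ball of radius $\rho$ up to time $n$, and whose initial difference lies in $V$. By \eqref{eq:hess}, their differences satisfy
\[
  u_{j+1}=(I-\alpha B)u_j+\alpha E_ju_j,\qquad\|E_j\|\le h/50.
\]
If $\|(I-\Pi)u_j\|\le\|\Pi u_j\|$, then
\begin{align*}
  \|\Pi u_{j+1}\|&\ge\bigl(1+\alpha(a+h)-\alpha h/25\bigr)\|\Pi u_j\|,\\
  \|(I-\Pi)u_{j+1}\|&\le\bigl(1+\alpha a+\alpha h/25\bigr)\|\Pi u_j\|.
\end{align*}
The condition holds at $j=0$, and these inequalities preserve it. It follows that
\[
  2\rho\ge\|u_n\|\ge(1+\alpha\gamma/2)^n\|u_0\|\ge e^{\alpha\gamma n/4}\|u_0\|.
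\]

Fix a direction in $V$. On every line in that direction, the starting points whose stage lasts more than $n$ steps form a set of diameter at most $2\rho e^{-\alpha\gamma n/4}$. The ratio of the volumes of the unit balls in dimensions $d-1$ and $d$ is at most $\sqrt d$. Set $n=\lceil16Q\Lambda^7\log(1/\nu)\rceil$. By Fubini's theorem,
\begin{equation}
  \mathbb{P}[\text{the stage lasts more than $n$ steps}]
  \le\frac{2\rho\sqrt d}{\nu}\,e^{-n/(4Q\Lambda^7)}\le\nu^3.
  \label{eq:stage}
\end{equation}

\emph{Progress in a stage.} Since $\log(1/\nu)\le\nu^{-1/2}$, our choice of $\nu$ gives
\[
  n\nu\le17Q\Lambda^7\sqrt\nu\le\rho/16.
\]
Suppose that the stage ends within $n$ steps. We have $\alpha\|\nabla^2\varphi\|\le1$ on the ball of radius $2\rho$, so each step lowers $\varphi$ by at least $\|\xi_{j+1}-\xi_j\|^2/(2\alpha)$. The total displacement is at least $\rho-\nu\ge\rho/2$. By Cauchy--Schwarz, the steps together lower $\varphi$ by at least $\rho^2/(8\alpha n)$.

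By \eqref{eq:step}, the initial perturbation raises $\varphi$ by at most $\nu\rho/\alpha\le\rho^2/(16\alpha n)$. The net decrease is therefore at least
\[
  \frac{\rho^2}{16\alpha n}=\frac{2\Delta}{Q\Lambda^8n}.
\]
In particular, the next stage again starts with loss gap at most $\Delta$.

\emph{Total cost.} At most $Q\Lambda^8n/2$ consecutive stages can each end within $n$ steps, since otherwise the loss would fall below its infimum. Apply \eqref{eq:stage} to each stage in turn, conditionally on the past. The probability that some stage lasts more than $n$ steps before the algorithm stops is at most $Q\Lambda^8n\nu^3\le\eta$. Otherwise the algorithm stops after at most
\[
  Q\Lambda^8n^2/2\le\Lambda^{23}Q^3\log^2(1/\nu)
\]
gradient steps. \qed

\section{Comparison with the Conic Threshold}
\label{app:conic}

\begin{proof}[Proof of Corollary~\ref{cor:conic}]
With $\ell$ and $\lambda$ as in \eqref{eq:conic}, let $N=\min\{P,\lceil\dconic+\lambda\rceil\}$. Since $\ell>1$,
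\[
  2N\le2\bigl(\sqrt{\dconic}+5\sqrt\ell\bigr)^2\le d^2,
\]
so $N<d(d+1)/2$. Theorem~\ref{thm:main}(i) gives an analytic $r$-trainable map $g_0$ from the unit ball of $\R^d$ to $\R^N$, with
\[
  r=\frac{\varepsilon'}{4\beta\diam S}.
\]
Let $A\in\R^{P\times N}$ have orthonormal columns spanning a uniformly random subspace, and set $g=\theta_0+Ag_0$.

The function $F(w)=\cL(\theta_0+Aw)$ is convex and satisfies $\|\nabla^2F\|\le\beta$. It is coercive, because a convex function with one nonempty bounded sublevel set has only bounded sublevel sets. Since $\cL\circ g=F\circ g_0$, the claims about attainment and gradient flow follow from Theorem~\ref{thm:main}. Moreover, at every second-order critical point $z$, the point $w=g_0(z)$ satisfies $\|\nabla F(w)\|\le\beta r$.

By \eqref{eq:conic}, or trivially if $N=P$, with probability at least $1-\eta$ there is $w_0$ with $F(w_0)\le\cL^\star+\varepsilon$. Suppose that $F(w)>\cL^\star+\varepsilon+\varepsilon'$, and choose $w_1$ on the segment from $w_0$ to $w$ with $F(w_1)=\cL^\star+\varepsilon+\varepsilon'$.

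Let $\theta^\star$ minimize $\cL$. Convexity gives $\{\cL\le\cL^\star+2\varepsilon\}\subseteq\theta^\star+2(S-\theta^\star)$, and hence $\|w_1-w_0\|\le2\diam S$. The slope of $F$ is nondecreasing along the segment, so
\[
  \|\nabla F(w)\|\ge\frac{F(w_1)-F(w_0)}{\|w_1-w_0\|}
  \ge\frac{\varepsilon'}{2\diam S}>\beta r.
\]
This is a contradiction.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:bits}]
We may assume $\dconic>1$. Condition on $g$, and fix one of its at most $2^{db}$ admissible values $\theta$. If $\theta\in S_U$, then $\theta\ne\theta_0$ and $U^\top(\theta-\theta_0)\in C$. For $\theta\ne\theta_0$, the last event has probability $\mathbb{P}[X\in C]$, where $X\sim\mathcal{N}(0,I_P)$.

The function $\operatorname{dist}(X,C)$ is $1$-Lipschitz in $X$ and has second moment $\dconic$. By the Gaussian Poincar\'e inequality, its squared mean is at least $\dconic-1$. Gaussian concentration then gives
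\[
  \mathbb{P}[X\in C]\le\mathbb{P}[\operatorname{dist}(X,C)=0]\le e^{-(\dconic-1)/2}.
\]
A union bound over the admissible values completes the proof.
\end{proof}

\end{document}
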